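# Meaningful Nearest Neighbours Need Linear Latent Structure: A Converse Theorem for Log-Concave Data in Any Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Durrant and Kabán showed that linear latent variable models can escape the concentration of distances. We prove a converse for every norm and every sample size, assuming that the data and the query come from one log-concave distribution. If the expected distance to the nearest of $n$ points is at most $1-\varepsilon$ times the mean distance, then $O(\Gamma^2\varepsilon^{-2}\log n)$ linear factors account for a share $\varepsilon/2$ of the mean distance. Here $\Gamma$ compares the data with a Gaussian of the same covariance. It is $O(\sqrt p)$ for $p$-norms and $O(\sqrt{\log m})$ for any norm in dimension $m$. In the other direction, a sample of size exponential in $L$ brings the closest pair down to the residual of the best $L$-factor model, to within any fixed fraction of the mean distance. For a random query we obtain twice the residual in general, and the residual itself for smooth symmetric densities. The main step is a new inequality, which we deduce from the recently proved Kannan–Lovász–Simonovits conjecture: every even convex function of a symmetric log-concave vector has a Gaussian lower tail, with constants independent of the dimension.

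*Key words:* distance concentration, latent variable models, log-concave distributions, small deviations.

## 1 Introduction

Beyer et al. [3] showed that when the relative variance of the distances tends to zero, a query is almost equally far from all points in a sample of fixed size. Durrant and Kabán [11] took up the converse question. They identified linear latent variable models, with enough relevant features, as a family in which the Euclidean distance stays spread out.

Their work leaves open whether linear latent structure is one remedy among many or the only one. Two other remedies suggest themselves. One may change the distance function, as discussed in [1,13]. One may also enlarge the sample: the nearest of $n$ points is determined by events of probability about $1/n$, and a variance says little about those when $n$ is large. Results for growing samples, such as those of Giannella [14] and Pestov [21], rely on independent features or on an assumed concentration inequality.

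We study this question for log-concave distributions. These include all Gaussians, uniform distributions on convex bodies, and all linear models with independent log-concave factors and noise. Their features may be strongly dependent and may have exponential tails. As in [15], we call the nearest neighbour meaningful when its distance is smaller than the mean distance by a fixed fraction.

Our first contribution is a Gaussian bound on the lower tail of every even convex function of a symmetric log-concave vector (Theorem 2). For Gaussian vectors such bounds are classical, and refined versions appear in [16,20]. Paouris and Valettas [20] also treat unconditional functions of independent exponential variables. For general log-concave vectors, Brazitikos and Milman [9] recently obtained the Gaussian rate for Euclidean norms. For an arbitrary norm, the standard consequence of the Kannan–Lovász–Simonovits (KLS) inequality [5] is a tail of order $e^{-ct}$. We improve this to $e^{-ct^2}$, which is the optimal rate.

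Our second contribution is the converse theorem (Theorem 3). For log-concave data, the expected nearest neighbour distance cannot fall appreciably below the residual of the best linear model with about $\Gamma^2\log n$ factors, where $\Gamma$ is the comparison factor of the abstract. When $\Gamma$ is bounded, as it is for each fixed $p$-norm with $p<\infty$, this leads to an exact asymptotic identity between that residual and the distance of the closest pair. For Gaussian measures, links between small-ball probabilities and finite-dimensional approximation are well studied [10,17,18]. What is new here is their validity for all log-concave distributions.

## 2 Distance concentration

A random vector in $\mathbb R^m$ is *log-concave* if it has a density $e^{-V}$ with $V$ convex, the value $+\infty$ being allowed. Degenerate distributions are covered by restricting to their affine hull. The vector is *symmetric* if its density is even. We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive absolute constants whose values may change.

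Three classical facts will be used.

- Marginals and convolutions of log-concave functions are log-concave (Prékopa's theorem, see [7]).
- A density on $\mathbb R$ equal to $e^{-\tau t^2/2}$ times a log-concave function has variance at most $1/\tau$ [7].
- For a seminorm $N$, a log-concave $Y$ and $p\ge1$, one has $(\mathrm E N(Y)^p)^{1/p}\le Cp\,\mathrm EN(Y)$ [6].

For a random vector $Y$ with covariance $\Sigma$, put
$$\mathcal E(f)=\mathrm E\langle \Sigma\nabla f(Y),\nabla f(Y)\rangle,\qquad d_\Sigma(y,K)=\inf_{k\in K}|\Sigma^{-1/2}(y-k)| .$$

**Theorem 1 (KLS inequality; see Bizeul, Klartag and Lehec [5]).** There is an absolute constant $\kappa$ such that $\mathrm{Var}\,f(Y)\le\kappa\,\mathcal E(f)$ for every log-concave $Y$, in any dimension, and every locally Lipschitz $f$.

The proof in [5], which uses a criterion of Song and Zhang, is stated for $\Sigma=I$. The form above follows by a linear change of variables. We now show that $\mathcal E(f)$ controls the whole lower tail at the Gaussian rate.

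**Theorem 2 (Gaussian lower tails).** Let $Y$ be symmetric and log-concave, with covariance $\Sigma$.

(a) For every closed convex set $K=-K$ of positive probability,
$$\mathrm E\,d_\Sigma(Y,K)^2\le C\log\frac1{P[Y\in K]} .$$

(b) For every even convex $f:\mathbb R^m\to\mathbb R$ with $0<\mathcal E(f)<\infty$, and every $t>0$,
$$P\big[f(Y)\le \mathrm Ef(Y)-t\big]\le\exp\Big(-\frac{c\,t^2}{\mathcal E(f)}\Big).$$

The idea is to tilt the distribution towards $K$. This preserves log-concavity, so Theorem 1 applies to each tilted distribution, but the covariance may become very large. We therefore cap the covariance with an optimally chosen Gaussian factor. The cap turns out to be cheap, because it acts in few directions. Controlling a covariance by Gaussian factors goes back to Eldan [12], and deterministic Gaussian tilts are used in [8,9].

*Proof.* After a linear change of variables, $\Sigma=I$. Let $g(y)=d_I(y,K)$ and $D=\mathrm Eg(Y)$. The function $g$ is even, convex, non-negative and 1-Lipschitz. For $s\ge0$ and a positive semidefinite matrix $T$, define
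$$\Phi(s,T)=\log\mathrm E\exp\big(-s\,g(Y)-\tfrac12\langle TY,Y\rangle\big).$$
Let $\nu_{s,T}$ be the law of $Y$ reweighted by this exponential and normalised. It is symmetric and log-concave, so its covariance $\Sigma_{s,T}$ equals its matrix of second moments. By Hölder's inequality, $\Phi$ is jointly convex. All differentiations below are justified because $Y$ has moments of every order and the weights are at most 1.

For $\Lambda\ge2$, set
$$F(s,\Lambda)=\min_{T\succeq0}\Big\{\Phi(s,T)+\frac\Lambda2\operatorname{tr}T\Big\}. \tag{1}$$
Jensen's inequality gives $\Phi(s,T)\ge-sD-\frac12\operatorname{tr}T$. Hence the minimum is attained, and
$$-sD\le F(s,\Lambda)\le\Phi(s,0). \tag{2}$$
Jensen's inequality under $\nu_{s,0}$ gives $\Phi(s,T)\ge\Phi(s,0)-\frac12\operatorname{tr}(T\Sigma_{s,0})$. Therefore
$$F(s,\Lambda)=\Phi(s,0)\quad\text{as soon as }\ \Lambda I\succeq\Sigma_{s,0}. \tag{3}$$

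*Step 1: the minimiser caps the covariance.* Let $T$ attain (1). Differentiating along $T+hB$, for $h\ge0$ and $B\succeq0$, shows that $\Lambda I-\Sigma_{s,T}\succeq0$. Differentiating along $(1+h)T$ shows that $\operatorname{tr}[(\Lambda I-\Sigma_{s,T})T]=0$. Both factors are positive semidefinite, so their product vanishes. Thus
$$\Sigma_{s,T}\preceq\Lambda I,\qquad \Sigma_{s,T}\,T=\Lambda T. \tag{4}$$

Let $u$ be a unit eigenvector of $T$ with eigenvalue $\tau>0$. By (4), $\langle u,y\rangle$ has variance $\Lambda$ under $\nu_{s,T}$. Since $T-\tau uu^{\mathsf T}\succeq0$, its density is $e^{-\tau t^2/2}$ times a log-concave function. Hence $\Lambda\le1/\tau$, and summing over the eigenvalues gives
$$\Lambda\operatorname{tr}T\le\operatorname{rank}T. \tag{5}$$

*Step 2: a Gaussian bound under the cap.* Fix $\Lambda$. The function $F(\cdot,\Lambda)$ is convex, being a partial minimum of a jointly convex function. It is therefore continuous on $(0,\infty)$. By (2), it is also continuous at $0$, where it has value $0$ and right derivative $-D$.

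Let $s>0$, and let $T$ be a minimiser at $s$. Using this same $T$ at $s\pm h$, we get
$$\limsup_{h\to0}\frac{F(s+h,\Lambda)+F(s-h,\Lambda)-2F(s,\Lambda)}{h^2}\le\partial_s^2\Phi(s,T)=\mathrm{Var}_{\nu_{s,T}}(g)\le\kappa\Lambda .$$
The last inequality follows from Theorem 1 and (4).

A continuous function whose upper second symmetric derivative is nowhere positive is concave (Schwarz's criterion). So $F(s,\Lambda)-\kappa\Lambda s^2/2$ is concave in $s$ and lies below its tangent at $0$. That is,
$$F(s,\Lambda)\le-sD+\tfrac12\kappa\Lambda s^2. \tag{6}$$

*Step 3: the cap acts in few directions.* Let $T$ attain (1), and let $r=\operatorname{rank}T$. We claim that
$$r\le\frac{4\kappa\,sD}{\log^2\Lambda}. \tag{7}$$
Assume $r\ge1$, and let $W$ be an $m\times r$ matrix whose columns form an orthonormal basis of the range of $T$. Put $U(y)=s\,g(y)+\frac12\langle Ty,y\rangle$. For $0\le t\le1$, a subscript $t$ will refer to the distribution $\nu_{ts,tT}$. Then
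$$\frac d{dt}\mathrm E_t\varphi=-\mathrm{Cov}_t(\varphi,U)$$
for every $\varphi$ of polynomial growth.

Let $S_t=W^{\mathsf T}\Sigma_tW$. We have $S_0=I_r$, and $S_1=\Lambda I_r$ by (4). Under $\nu_{ts,tT}$, the vector $\xi=S_t^{-1/2}W^{\mathsf T}y$ is log-concave in $\mathbb R^r$, with mean zero and identity covariance. Theorem 1 gives $\mathrm{Var}_t|\xi|^2\le4\kappa r$. Consequently
$$\frac d{dt}\log\det S_t=\operatorname{tr}(S_t^{-1}S_t')=-\mathrm{Cov}_t(|\xi|^2,U)\le\sqrt{4\kappa r\,\mathrm{Var}_tU}.$$
Integrating and applying the Cauchy–Schwarz inequality,
$$(r\log\Lambda)^2\le4\kappa r\int_0^1\mathrm{Var}_tU\,dt=4\kappa r\,(\mathrm E_0U-\mathrm E_1U).$$
Finally, (4) and $g\ge0$ give
$$\mathrm E_0U-\mathrm E_1U=s(D-\mathrm E_1g)+\tfrac12(1-\Lambda)\operatorname{tr}T\le sD .$$
This proves (7).

*Step 4: removing the cap.* Use a minimiser $T$ for $\Lambda$ as a candidate for $2\Lambda$. By (5) and (7),
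$$F(s,2\Lambda)\le F(s,\Lambda)+\frac\Lambda2\operatorname{tr}T\le F(s,\Lambda)+\frac{2\kappa\,sD}{\log^2\Lambda}. \tag{8}$$
These increments are summable along $\Lambda=2^j$. Choose an integer $j_0\ge1$ with $\sum_{j\ge j_0}2\kappa/(j\log2)^2\le\frac12$, and put $\Lambda_0=2^{j_0}$. This is an absolute constant.

Sum (8) over $j\ge j_0$, and apply (3) and (6). Since $g=0$ on $K$,
$$\log P[Y\in K]\le\Phi(s,0)\le F(s,\Lambda_0)+\tfrac12sD\le-\tfrac12sD+\tfrac12\kappa\Lambda_0s^2 .$$
Taking $s=D/(2\kappa\Lambda_0)$ yields
$$D^2\le8\kappa\Lambda_0\log\frac1{P[Y\in K]} .$$
Moreover, $\nabla g=0$ almost everywhere on $K$, so Theorem 1 gives
$$\mathrm{Var}\,g(Y)\le\kappa P[Y\notin K]\le\kappa\log\frac1{P[Y\in K]} .$$
Adding the last two bounds proves (a).

*Step 5: from sets to functions.* This step follows the usual pattern for convex concentration [22]. Take $K=\{f\le\mathrm Ef(Y)-t\}$, which we may assume has positive probability. Let $f$ be differentiable at $y$, and let $k$ be the point of $K$ closest to $y$. By convexity,
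$$f(y)-\mathrm Ef(Y)+t\le f(y)-f(k)\le|\nabla f(y)|\,g(y).$$
Taking expectations and using the Cauchy–Schwarz inequality gives $t^2\le\mathcal E(f)\,\mathrm Eg(Y)^2$. Now (b) follows from (a). ∎

### 2.1 How much can a large sample help?

From now on, the query $Q$ and the data $X_1,\dots,X_n$ are independent copies of a log-concave vector $X$. We do not assume that $X$ is symmetric. The difference $Z=X_1-Q$ is always symmetric and log-concave, so Theorem 2 applies to it.

For an even convex dissimilarity $f\ge0$, define
$$RV=\frac{\mathrm{Var}f(Z)}{(\mathrm Ef(Z))^2},\qquad RE=\frac{\mathcal E(f)}{(\mathrm Ef(Z))^2},$$
where $\mathcal E$ is computed for $Z$. The first quantity is the relative variance used in [3,11]. We call the second the *relative energy*. Theorem 2(b) and a union bound give the following.

**Corollary 1.** If $0<RE<\infty$, then for every $n$ and every $\varepsilon>0$,
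$$P\Big[\min_{j\le n}f(X_j-Q)\le(1-\varepsilon)\,\mathrm Ef(Z)\Big]\le n\exp(-c\,\varepsilon^2/RE).$$

Theorem 1 says that $RV\le\kappa\,RE$. Thus the upper bound on the relative variance supplied by the KLS inequality also forces the sample size to be exponential in its reciprocal.

For the squared Euclidean distance the two quantities are comparable. Indeed, if $X$ is centred with covariance $S$, then $\mathcal E(f)=16\operatorname{tr}S^2$ and $\mathrm{Var}f(Z)=2\mathrm{Var}|X|^2+4\operatorname{tr}S^2$. Hence $RE\le4RV$.

## 3 Linear latent variable models

Fix any norm $\|\cdot\|$ on $\mathbb R^m$, and let $M=\mathrm E\|Z\|$ be the mean distance. Write $DMIN_n=\min_j\|X_j-Q\|$. Let $PMIN_n$ be the distance of the closest pair among all $n+1$ points, so that $PMIN_n\le DMIN_n$.

For a linear subspace $H$, put $d(z,H)=\min_{u\in H}\|z-u\|$. Define
$$w_L=\min_{\dim H\le L}\mathrm E\,d(Z,H).$$
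This is the average Kolmogorov width of $Z$. Equivalently, it is the smallest mean residual $\mathrm E\|\delta\|$ over all representations
$$Z=\sum_{l=1}^L\boldsymbol a_l\,y_l+\delta$$
with fixed loading vectors $\boldsymbol a_l$ and random factors $y_l$. This is the model of [11], written for differences of data points and without any independence requirement. We have $w_0=M$ and $w_m=0$. We say that $L$ factors *account for a share* $1-w_L/M$ of the mean distance.

Let $G$ be a centred Gaussian vector with the same covariance as $Z$, and put
$$\Gamma=\mathrm E\|G\|\,/\,\mathrm E\|Z\| .$$
This ratio satisfies the following bounds.

- For Gaussian data and any norm, $\Gamma=1$.
- For log-concave data and the $p$-norm, $1\le p<\infty$, we have $\Gamma\le C\sqrt p$ (see the Appendix).
- For log-concave data and any norm, with $m\ge2$, Bizeul and Klartag [4] prove $\Gamma\le C\psi_m\sqrt{\log m}$, where $\psi_m$ is the KLS constant. By Theorem 1, $\Gamma\le C\sqrt{\log m}$.

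### 3.1 Latent structure is necessary

**Theorem 3 (Converse theorem).** For every log-concave $X$, every norm, and all integers $n\ge2$ and $L\ge1$,
$$\mathrm E\,DMIN_n\ \ge\ \mathrm E\,PMIN_n\ \ge\ w_L-C\,\Gamma M\sqrt{\frac{\log n}L}. \tag{9}$$
In particular, if $\mathrm E\,DMIN_n\le(1-\varepsilon)M$, then $\lceil C\Gamma^2\varepsilon^{-2}\log n\rceil$ factors account for a share at least $\varepsilon/2$ of the mean distance.

*Proof.* We use the following theorem of Pajor and Tomczak-Jaegermann [19]. For a symmetric convex body $B\subset\mathbb R^m$ and a standard Gaussian vector $\gamma$, there is a subspace of codimension at most $L$ in which every $v\in B$ satisfies
$$|v|\le CL^{-1/2}\,\mathrm E\sup_{b\in B}\langle\gamma,b\rangle .$$

Let $\Sigma$ be the covariance of $Z$, and let $B_*$ be the unit ball of the dual norm. Take $B=\Sigma^{1/2}B_*$. The expectation above then equals $\mathrm E\|G\|=\Gamma M$. We obtain a subspace $H$ of dimension at most $L$ such that
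$$\langle\Sigma v,v\rangle\le C\,\Gamma^2M^2/L\qquad\text{for all }v\in B_*\cap H^\perp . \tag{10}$$

By duality,
$$f(z):=d(z,H)=\max_{v\in B_*\cap H^\perp}\langle v,z\rangle .$$
If $H=\mathbb R^m$, then $w_L=0$ and there is nothing to prove. Otherwise, $f$ is a non-zero even convex function whose gradient lies in $B_*\cap H^\perp$ almost everywhere. By (10), $\mathcal E(f)\le C\Gamma^2M^2/L$.

We have $\|z\|\ge f(z)$ and $\mathrm Ef(Z)\ge w_L$. There are at most $n^2$ pairs of points, and each difference is distributed as $Z$. Theorem 2(b) therefore gives
$$P[PMIN_n\le w_L-t]\le n^2e^{-t^2/\sigma^2},\qquad\sigma^2=C\,\Gamma^2M^2/L .$$
Integrating,
$$w_L-\mathrm E\,PMIN_n\le\int_0^\infty\min\{1,n^2e^{-t^2/\sigma^2}\}\,dt\le\sigma\big(\sqrt{2\log n}+1\big).$$
This is (9). For the last assertion, choose $L$ so that the error term in (9) is at most $\varepsilon M/2$. ∎

The Gaussian rate matters here. With the exponential tail that follows directly from Theorem 1, the same argument would need $\log^2n$ factors. The next theorem shows that $\log n$ is the correct order.

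### 3.2 Latent structure is sufficient

For $\beta\ge1$, call $X$ *$\beta$-smooth* if its density is $e^{-V}$ with $V\in C^2(\mathbb R^m)$ and $\nabla^2V\preceq\beta\,\mathrm{Cov}(X)^{-1}$. Every Gaussian is 1-smooth.

**Theorem 4.** Let $X$ be log-concave, $L\ge1$ and $0<\varepsilon<1$. For any norm, the following hold.

(a) If $\log n\ge CL\log(2/\varepsilon)$, then $\mathrm E\,PMIN_n\le w_L+\varepsilon M$.

(b) Under the same condition, $\mathrm E\,DMIN_n\le2w_L+\varepsilon M$.

(c) If $X-\mathrm EX$ is symmetric and $\beta$-smooth, and $\log n\ge C\beta\varepsilon^{-2}L\log(2/\varepsilon)$, then $\mathrm E\,DMIN_n\le w_L+\varepsilon M$.

Parts (a) and (b) are covering arguments of a standard kind. Part (c) uses Theorem 2 again.

*Proof.* Assume $\mathrm EX=0$. Let $H$ attain $w_L$, and let $\eta$ be a sufficiently small absolute multiple of $\varepsilon$.

Both minima are at most $\|Z\|$, and $\mathrm E\|Z\|^2\le CM^2$. Hence an event of probability at most $2\eta^2$ contributes at most $C\eta M$ to either expectation, and may be discarded. Recall also that a ball of radius $R$ in $H$ has a $\rho$-net with at most $(1+2R/\rho)^L$ points.

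(a) By Markov's inequality and $w_L\le M$,
$$P[d(Z,H)\le w_L+\eta M]\ge\eta/2,\qquad P[\|Z\|>4M/\eta]\le\eta/4 .$$
A point of $H$ nearest to $Z$ has norm at most $2\|Z\|$. So, with probability at least $\eta/4$, the vector $Z$ is within $w_L+\eta M$ of the ball of radius $8M/\eta$ in $H$.

Take an $\eta M$-net of this ball, and put $r=w_L+2\eta M$. Some net point $u$ satisfies $P[\|Z-u\|\le r]\ge(\eta/4)(\eta^2/17)^L$. As a function of $u$, this probability is even and log-concave, so it is largest at $0$ (Anderson's inequality [2]). Hence
$$\pi:=P[\|Z\|\le r]\ge\frac\eta4\Big(\frac{\eta^2}{17}\Big)^L. \tag{11}$$
The $n+1$ points contain at least $n/2$ disjoint pairs. Therefore $P[PMIN_n>r]\le2/(n\pi)\le\eta^2$, which proves (a).

(b) Jensen's inequality gives $\mathrm E\|X\|\le M$ and $\mathrm E\,d(X,H)\le w_L$. Let $u(x)$ be a measurable choice of a point of $H$ nearest to $x$. Using a net, split $\{\|x\|\le M/\eta^2\}$ into $N\le(5/\eta^3)^L$ cells, on each of which $u$ varies by at most $2\eta M$. Let $p_k$ be the probability of cell $k$.

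Let $A$ be the event that $Q$ lies in a cell that contains a sample point, and let $X^*$ be the first such point. Then
$$P[A^c]\le\eta^2+\sum_kp_k(1-p_k)^n\le\eta^2+N/n\le2\eta^2 .$$
On $A$ we have $DMIN_n\le d(Q,H)+2\eta M+d(X^*,H)$. Given $A$ and the cell of $Q$, the point $X^*$ has the law of $X$ conditioned on that cell. Thus $\mathrm E[d(X^*,H)\mathbf 1_A]\le\mathrm E\,d(X,H)\le w_L$, which proves (b).

(c) Keep $r$ and $\pi$ from (11), and let $S=\mathrm{Cov}(X)$. The function $h(q)=P[\|X-q\|\le r]$ is continuous, even and log-concave, and $\mathrm Eh(Q)=\pi$. So $K=\{h\ge\pi/2\}$ is closed, convex and symmetric, and $P[Q\in K]\ge\pi/2$.

Smoothness gives $V(x+u)+V(x-u)-2V(x)\le\beta|S^{-1/2}u|^2$. By the Cauchy–Schwarz inequality,
$$h(k)\le e^{\beta|S^{-1/2}u|^2/2}\int_{\|x-k\|\le r}e^{-V(x+u)/2}e^{-V(x-u)/2}\,dx\le e^{\beta|S^{-1/2}u|^2/2}\,h(k+u)^{1/2}.$$
Taking $k\in K$ and $u=q-k$, we find
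$$h(q)\ge(\pi/2)^2\exp\big(-\beta\,d_S(q,K)^2\big).$$
Apply Theorem 2(a) to $Q$, followed by Markov's inequality. With probability at least $1-\eta^2$,
$$h(Q)\ge h_0:=\exp\big(-C\beta\eta^{-2}\log(2/\pi)\big).$$
By (11) and the assumption on $n$, it follows that $P[DMIN_n>r]\le\eta^2+1/(nh_0)\le2\eta^2$. This proves (c). ∎

### 3.3 Growing dimension

Consider a sequence of log-concave distributions and norms, indexed by $m$, and any numbers $\ell_m\ge1$. For $a\ge1$, put $n=\lceil e^{a\ell_m}\rceil$ and $L=\lceil a\ell_m\rceil$. Define $\rho_{\rm pair}$, $\rho_{\rm query}$ and $\rho_{\rm latent}$ by applying $\lim_{a\to\infty}\limsup_{m\to\infty}$ to
$$\frac{\mathrm E\,PMIN_n}M,\qquad\frac{\mathrm E\,DMIN_n}M,\qquad\frac{w_L}M,$$
respectively. The limits in $a$ exist by monotonicity.

**Corollary 2.** If $\Gamma$ stays bounded, then
$$\rho_{\rm pair}=\rho_{\rm latent}\le\rho_{\rm query}\le2\rho_{\rm latent}.$$
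If, in addition, the centred distributions are symmetric and $\beta$-smooth for a fixed $\beta$, then all three numbers are equal.

*Proof.* Apply (9) with $n=\lceil e^{a\ell_m}\rceil$ and $L=\lceil a^2\ell_m\rceil$. The error is $O(M/\sqrt a)$ uniformly in $m$, so $\rho_{\rm latent}\le\rho_{\rm pair}\le\rho_{\rm query}$.

For the upper bounds, fix $a$ and $\varepsilon$, and take $L=\lceil a\ell_m\rceil$. Theorem 4 applies with $n=\lceil e^{a'\ell_m}\rceil$ for some $a'$ independent of $m$. Now let $a\to\infty$ and $\varepsilon\to0$. ∎

It has been suggested that meaningful neighbours require a small intrinsic dimension [3,13]. Durrant and Kabán [11] replied that a model can have very many factors and still avoid concentration. For log-concave data with bounded $\Gamma$, Theorem 3 reconciles the two views. The total number of factors is unrestricted, but $O(\log n)$ directions must account for a fixed share of the distance.

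## 4 Examples

### 4.1 Sparse correlations and irrelevant features

Let $X$ be log-concave with features of unit variance, and let $\lambda$ be the largest eigenvalue of its correlation matrix. Fix $1\le p<\infty$ and use the $p$-norm. For $f(z)=\|z\|_p^p$, the Appendix shows that $RE\le C_p\lambda/m$. Corollary 1 then gives
$$P\big[DMIN_n^p\le(1-\varepsilon)\,\mathrm E\|Z\|_p^p\big]\le n\exp(-c_p\,\varepsilon^2m/\lambda). \tag{12}$$

Suppose the rows of the correlation matrix have bounded absolute sums, as with chain-like dependence. Then $\lambda$ is bounded, and a meaningful neighbour requires a sample of size exponential in $m$. This order is optimal, by Theorem 4(b) with $L=m$.

Now append $o(m)$ relevant features with any distribution and with bounded $p$-th moments. No distance decreases, and $\mathrm E\|Z\|_p^p$ changes by a factor $1+o(1)$. So the requirement in [11] that relevant features form a positive fraction of all features persists in this setting. It holds for every fixed $p$, for dependent log-concave noise with bounded $\lambda$, and for every $n=e^{o(m)}$.

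### 4.2 Factors that are not log-concave

Let $X=Ay+\delta$, where $\delta$ is log-concave and $y\in\mathbb R^{L_0}$ has any distribution with a finite mean. This includes mixtures of translates of one log-concave density.

In the quotient of $\mathbb R^m$ by the range of $A$, the data are log-concave and no distance increases. Applying Theorem 3 in the quotient gives
$$\mathrm E\,DMIN_n\ge w_{L_0+L}-C\,\mathrm E\|G_\delta\|\sqrt{\frac{\log n}L},$$
where $G_\delta$ is a centred Gaussian vector with the covariance of $\delta$.

### 4.3 The role of the hypotheses

The rate in Theorem 2(b) is attained, up to constants, by $f(y)=|y|^2$ for a standard Gaussian vector, in the range $\sqrt m\le t\le m/2$. For a one-dimensional Laplace variable, $f(y)=y$ shows that evenness is needed. For the same variable, $f(y)=|y|$ shows that the upper tail has no such bound.

Theorem 3 fails without a distributional assumption. Let $X$ be uniform on $m$ orthonormal vectors, with the Euclidean norm. Then $\Gamma$ is bounded, and $\mathrm E\,DMIN_n\to0$ for $n=m^2$. However, $w_L/M\to1$ whenever $L=o(m)$.

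## 5 Conclusions

We have shown that even convex functions of symmetric log-concave vectors have Gaussian lower tails. From this we derived a converse to the latent variable examples of [11]. For log-concave data, and in any norm, a meaningful nearest neighbour among $n$ points forces $O(\Gamma^2\log n)$ linear factors to account for a fixed share of the mean distance.

For log-concave data with bounded $\Gamma$, two consequences follow.

- For databases, a polynomial increase in the sample size corresponds to only a constant-factor increase in the number of factors that the search can exploit.
- For data analysis, a poor fit of all linear models with $O(\log n)$ factors, measured in the norm used for the search, rules out a meaningful nearest neighbour.

We have not determined whether $\Gamma$ can be removed from Theorem 3, or whether the factor 2 in Theorem 4(b) can be removed without symmetry and smoothness. Fractional distances with $p<1$ are not convex and lie outside these results.

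## Appendix: Derivation details

Let $\sigma_i^2=\mathrm{Var}\,Z_i$. The moment comparison in Section 2 gives $\mathrm E|Z_i|\ge c\sigma_i$, and $\mathrm E|Z_i|^q\le C_q\sigma_i^q$ for every $q\ge0$.

*The bound on $\Gamma$ for $p$-norms.* By Jensen's inequality,
$$\mathrm E\|G\|_p\le\Big(\sum_i\mathrm E|G_i|^p\Big)^{1/p}\le C\sqrt p\,\|(\sigma_i)\|_p,\qquad \mathrm E\|Z\|_p\ge\|(\mathrm E|Z_i|)\|_p\ge c\,\|(\sigma_i)\|_p .$$
Hence $\Gamma\le C\sqrt p$.

*The relative energy in (12).* Here $\sigma_i^2=2$, and the covariance of $Z$ is at most $2\lambda I$. For $f(z)=\sum_i|z_i|^p$,
$$\mathcal E(f)\le2\lambda p^2\sum_i\mathrm E|Z_i|^{2p-2}\le C_p\lambda m,\qquad\mathrm Ef(Z)\ge\sum_i(\mathrm E|Z_i|)^p\ge c^pm .$$
Hence $RE\le C_p\lambda/m$, with a new constant depending only on $p$.
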